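# A Sharp Bandwidth Threshold for Two Competing Kernel Predictors under Strong Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two predictors compete for the data of a switching time series, and each is retrained on all the data it has won. We ask whether they specialize, one in each source, when they are kernel regression networks whose bandwidth $h_t$ tends to zero. We assume independent exogenous inputs on a convex body, two equiprobable sources whose graphs do not meet, and small bounded noise. If $\sum h_t^2/t<\infty$ and $h_t$ obeys a mild lower bound, the predictors can exchange sources permanently between different parts of the input space. Now suppose that $h_t$ varies slowly, and that the input density times the gap between the sources is strongly log-concave. We prove that specialization then has probability one if and only if $\sum h_t^2/t=\infty$. For $h_t=(\log t)^{-\beta}$ this means $\beta\le 1/2$.

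## 1 Introduction

Suppose that each observation of a time series comes from one of two unknown sources. In parallel data allocation, the observation is given to the module which predicts it best, and every module is retrained on its own data. Petridis and Kehagias [1] (see also [2]) proved that the modules specialize with probability one. They assumed that the allocation probabilities depend only on one number, the total specialization, and tend to 0 or 1 as this number grows.

A flexible predictor, however, can imitate source 1 in one region of the input space and source 2 in another, while its rival does the opposite. A single number does not describe such a patchwork. In this paper we ask *how fast the predictors may gain flexibility if competition is still to remove every patchwork*. We answer this for kernel predictors, under conditions B1–B4 below, with no assumption on the allocation probabilities.

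Global convergence has been proved for mixtures of two *linear* regressions, in batch form [3] and on line [4]. For nonparametric mixtures of regressions [5], patchworks are known as label switching, and modified EM algorithms have been designed to avoid them [6]. We know of no earlier criterion for when on-line competition removes them unaided.

Our proofs have several precedents.

- When random points take the colour of their nearest predecessor, two colours coexist. The shrinking balls in our first proof resemble those used for that model in [7].
- Our process turns out to be a random, full-memory relative of threshold dynamics [8]. Convergence of the latter to mean curvature flow, on a sample fixed in advance, is proved in [9].
- The role of convexity recalls the instability of patterns in convex domains [10].
- We exclude unstable states by a small change of measure, in the spirit of [11].

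## 2 Parallel Data Allocation

Let $\Omega\subset\mathbb R^d$ be compact and convex, with nonempty interior. At time $t$ we observe the input $U_t\in\Omega$ and the output
$$Y_t=F_{Z_t}(U_t)+\xi_t .$$
The triples $(U_t,Z_t,\xi_t)$ are i.i.d. with independent components. The input has density $\rho$, the source $Z_t$ is uniform on $\{1,2\}$, and the noise satisfies $E\xi_t=0$ and $|\xi_t|\le a$. The case $a=0$ is allowed.

The modules use a Gaussian kernel, cut off far in its tail:
$$k_h(z)=e^{-|z|^2/2h^2}\chi(|z|^2/h),\qquad K_t=k_{h_t}.$$
Here $\chi$ is smooth, nonincreasing and log-concave, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. The *window* of $x$ is $\{y:K_t(x-y)>0\}$; its radius is at most $2\sqrt{h_t}$.

Let $W_s$ be the module which receives datum $s$. After $t$ steps, module $j$ predicts
$$m_{j,t}(x)=\frac{\sum_{s\le t,\,W_s=j}K_t(x-U_s)Y_s}{\sum_{s\le t,\,W_s=j}K_t(x-U_s)} .$$
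If the denominator vanishes, it predicts the output of its datum nearest to $x$. The algorithm is as follows.

> Give the first four data to modules 1, 2, 1, 2.
>
> For $t=5,6,\dots$
>
> &emsp;Observe $(U_t,Y_t)$.
>
> &emsp;Set $W_t=\arg\min_j|Y_t-m_{j,t-1}(U_t)|$.
>
> &emsp;Retrain both modules with bandwidth $h_t$.
>
> Next $t$

To settle ties, call module 1 the upper module when $m_{1,t-1}(U_t)\ge m_{2,t-1}(U_t)$, and module 2 otherwise. The upper module wins exactly when $Y_t$ is at least the midpoint of the two predictions.

As in [1], $N_{ij}(t)$ counts the data of source $i$ given to module $j$. The *label* of datum $s$ is $\ell_s=1$ if $W_s=Z_s$, and $\ell_s=-1$ otherwise. The total specialization is
$$X(t)=N_{11}(t)-N_{21}(t)+N_{22}(t)-N_{12}(t)=\sum_{s\le t}\ell_s .$$
A run *specializes* if $\ell_t$ is eventually constant. Up to the numbering of the modules, it then misallocates only finitely many data.

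## 3 Convergence

Put $\Delta=F_1-F_2$, $\bar F=(F_1+F_2)/2$ and $w=\rho\Delta/2$. We use the following conditions.

**B1** The functions $\rho,F_1,F_2$ are Lipschitz, and $\rho>0$ and $\Delta>6a$ on $\Omega$.

**B2** The sequence $h_t\le1$ decreases to 0, and $h_t\ge t^{-\gamma}$ for large $t$, for some $\gamma<1/d$.

**B3** The function $\log w(x)+\kappa|x|^2/2$ is concave on $\Omega$ for some $\kappa>0$.

**B4** $h_t/h_{t+1}=1+o(1/t)$.

Under B1 and B2, a module trained on one source learns it uniformly. The ranges of $F_1$ and $F_2$ may overlap. Condition B3 holds, for instance, for truncated Gaussian inputs and a log-concave gap. Condition B4 says that the bandwidth varies slowly. The first theorem concerns bandwidths which shrink too fast.

**Theorem 1** *Assume B1, B2 and $\sum h_t^2/t<\infty$. Let $\Gamma_+,\Gamma_-$ be disjoint, nonempty, connected compact sets in the interior of $\Omega$. With positive probability, both of the following hold.*

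*(i) Every datum with input in $\Gamma_\pm$ has label $\pm1$.*

*(ii) The pair $(m_{1,t},m_{2,t})$ converges uniformly to $(F_1,F_2)$ on $\Gamma_+$ and to $(F_2,F_1)$ on $\Gamma_-$.*

We may cut $\Omega$ by a hyperplane and let $\Gamma_\pm$ nearly fill the two parts. It follows that, for every $v\in[-1,1]$ and $\varepsilon>0$,
$$\Pr\Big[\limsup_{t\to\infty}|X(t)/t-v|<\varepsilon\Big]>0 .$$
If $\rho(\Gamma_+)>1/2$ and $\rho(\Gamma_-)>0$, then on the event of the theorem $X(t)\to+\infty$, while $\liminf N_{21}(t)/N_{11}(t)>0$. By [1, Theorem 2], this is impossible under the hypotheses of [1]. Hence those hypotheses fail for these predictors.

**Theorem 2** *Assume B1–B4 and $\sum h_t^2/t=\infty$. With probability one the run specializes, and $(m_{1,t},m_{2,t})$ converges uniformly on $\Omega$ to $(F_1,F_2)$ or to $(F_2,F_1)$.*

Together, the theorems show that under B1–B4
$$\Pr[\text{specialization}]=1\iff\sum_t h_t^2/t=\infty .$$
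Informally, the front between two patches moves a distance of order $h_t^2$ each time the data set doubles, so the series measures how far it can travel. The difficulty in Theorem 2 is that fronts may be irregular, and may rest in equilibrium. We therefore compare two runs and show that their fronts repel each other.

**Preliminaries.** Conditions B1 and B2 are assumed throughout. The letters $c,C$ denote positive deterministic constants, which may change from line to line. Statements about large $t$ hold with probability one, uniformly in $x\in\Omega$.

Define a probability measure on $\Omega$ by
$$P_{h,x}(dy)=\frac{k_h(x-y)w(y)\,dy}{H_h(x)},\qquad H_h(x)=\int_\Omega k_h(x-y)w(y)\,dy .$$
We write $P_{t,x}$ and $H_t$ when $h=h_t$. Since $\Omega$ is a convex body, $ch^d\le H_h\le Ch^d$. The functions $k_h$, $h|\nabla k_h|$ and $h|\partial_hk_h|$ are at most $Ce^{-|z|^2/4h^2}$. Hence
$$\|P_{h,x}-P_{h',x'}\|_{TV}\le C\,\frac{|x-x'|+|h-h'|}{\min(h,h')}. \tag{1}$$

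**Lemma 1** *For $s\le t$, let $f_{t,s}(\theta)$ be determined at time $s$, bounded by $C$, and $t^C$-Lipschitz in a parameter $\theta$ from a bounded Euclidean set. Let $\hat f_{t,s}$ be its conditional mean given the past before time $s$. For large $t$, uniformly in $\theta$:*

*(a) if the conditional second moments are at most $Ch_t^d$, then $\big|\sum_s(f_{t,s}-\hat f_{t,s})\big|\le C(th_t^d\log t)^{1/2}$;*

*(b) if $f_{t,s}\ge0$, then $\sum_sf_{t,s}\ge(1-t^{-1/4})\sum_s\hat f_{t,s}-Ct^{1/4}\log t$.*

*Proof.* Rescale so that $|f|\le1$. For fixed $\theta$, each bound fails with probability at most any prescribed negative power of $t$, if $C$ is large. For (a), this is Freedman's inequality [12], since $th_t^d/\log t\to\infty$. For (b), use the supermartingale $\exp(-\lambda\sum f+(1-e^{-\lambda})\sum\hat f)$ with $\lambda=t^{-1/4}$. A net of polynomial size and the Borel–Cantelli lemma finish the proof. ∎

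Let $\omega_s=1$ if $W_s=1$, and $\omega_s=-1$ otherwise. Define $\zeta_s$ from $Z_s$ in the same way, so that $\ell_s=\omega_s\zeta_s$. With sums over $s\le t$, put
$$n_t(x)=\sum K_t(x-U_s),\qquad \bar m_t(x)=\frac{\sum K_t(x-U_s)Y_s}{n_t(x)},\qquad D_t(x)=\sum\omega_sK_t(x-U_s),$$
$$g_{t,s}(x)=K_t(x-U_s)\,\zeta_s\,(Y_s-\bar m_t(x)),\qquad S_t(x)=\sum\ell_s\,g_{t,s}(x).$$
(Set $\bar m_t=0$ where $n_t=0$.) The pooled predictor $\bar m_t$ does not depend on the allocation. By Lemma 1(a), $n_t\ge cth_t^d$ for large $t$, and $\bar m_t\to\bar F$ uniformly. Writing $n_{j,t}$ for the denominator of $m_{j,t}$, a direct computation gives
$$S_t=\frac{2n_{1,t}n_{2,t}}{n_t}\,(m_{1,t}-m_{2,t}). \tag{2}$$
Because the sources are equiprobable, for every constant $\mu$ we have
$$E[\zeta_s(Y_s-\mu)\mid U_s]=\Delta(U_s)/2. \tag{3}$$

Fix $\eta>0$ with $\min\Delta>6a+4\eta$. Fix $\delta>0$ such that $F_1$ and $F_2$ vary by at most $\eta$ over distance $\delta$. For large $t$ we have
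$$2\sqrt{h_t}\le\delta,\qquad n_t>0,\qquad|\bar m_t-\bar F|\le\eta. \tag{4}$$
When (4) holds, $g_{t,s}(x)\ge c_0K_t(x-U_s)$, where $c_0=\min\Delta/2-a-2\eta>0$. Thus $S_t$ is a vote of the past labels with nonnegative weights.

Let $A_t=\{m_{1,t-1}\ge m_{2,t-1}\}$, with $A_t=\Omega$ for $t\le4$. Let $\sigma_t=1$ on $A_t$ and $\sigma_t=-1$ elsewhere. We say that the modules *split* at $x$ if the midpoint of their predictions lies strictly between $F_2(x)+a$ and $F_1(x)-a$. If they split at $U_t$ after $t-1$ steps, then $\ell_t=\sigma_t(U_t)$.

**Lemma 2** *If (4) holds and each module has a datum within distance $\delta$ of $x$, the modules split at $x$. For large $t$ they split everywhere.*

*Proof.* A module with a datum within $\delta$ of $x$ predicts a value in
$$I=[F_2(x)-a-\eta,\ F_1(x)+a+\eta].$$
Also, $\bar m_t(x)$ lies between the two predictions. So if both are in $I$, their midpoint is at most $F_1-\Delta/4+a/2+\eta<F_1-a$. The lower bound is symmetric.

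Now suppose only that module $j$ has a datum within $\delta$ of $x$. If the other prediction is in $I$, the modules split. If it is not, the other module has no datum in the window, so $m_{j,t}(x)=\bar m_t(x)$. The outputs of the two sources lie on opposite sides of this value. In both cases, module $j$ wins the outputs of at least one source at $x$.

Cover $\Omega$ by finitely many balls of radius $\delta/4$ centred in $\Omega$. By the conditional Borel–Cantelli lemma, a module with a datum in one ball eventually obtains a datum in every ball which meets it. Since $\Omega$ is connected, both modules eventually have data in all the balls. ∎

**Proof of Theorem 1.** Choose $R>0$ so that the open $3R$-neighbourhoods $O_\pm$ of $\Gamma_\pm$ have disjoint closures in the interior of $\Omega$. Choose a ball $O_0\subset\Omega$ at positive distance from both. Reduce $\delta$ below the distances between these three sets. Cover each of $\Gamma_\pm$ by the interiors of finitely many closed balls $B(p,R)$ centred in it.

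*Step 1: a barrier.* For such a centre $p$, for $R\le R'\le R''\le2R$, for $|x-p|\le R'$ and for small $h$, we claim that
$$P_{h,x}(B(p,R''))\ge\tfrac12+c\min\{(R''-R')/h,\,1\}-Ch. \tag{5}$$
Indeed, $P_{h,x}$ is within $Ch$, in total variation, of the law of $x+hG$, where $G$ is standard normal. The Gaussian mass of a ball decreases as its centre moves away, so we may take $x=p+R'e_1$. When $h|G|\le R/2$,
$$|x+hG-p|\le R'+hG_1+h^2(G_2^2+\dots+G_d^2)/R .$$
Conditioning on $G_2,\dots,G_d$ gives (5).

Fix $0<\nu<(1-\gamma d)/2$ and put
$$b_t=h_t+t^{-\nu},\qquad R_t=\min\Big\{2R,\ R+M\sum_{i\ge t}h_ib_i/i\Big\}.$$
The series converges by hypothesis. For large $t$ and $s\le t/2$ we have $R_s-R_{t+1}\ge Mh_tb_t/2$. If the constant $M$ is large enough, (5) therefore gives, for large $t$,
$$\sum_{s\le t}\big(2P_{t,x}(B(p,R_s))-1\big)\ge tb_t\qquad\text{for }x\in B(p,R_{t+1}).$$
Apply (3) and Lemma 1(a) with parameter $(x,\mu)$, and then set $\mu=\bar m_t(x)$. The error is $o(th_t^db_t)$. Thus almost every data sequence admits a time $T$ such that, for all $t\ge T$ and all our centres $p$, (4) holds and
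$$\sum_{s\le t}\big(2\cdot1\{U_s\in B(p,R_s)\}-1\big)\,g_{t,s}(x)>0\qquad\text{for }x\in B(p,R_{t+1}). \tag{6}$$
This statement does not involve the allocation.

Suppose that at time $T$ all data in $O_\pm$ have label $\pm1$, and let $p\in\Gamma_+$ be a centre. We show by induction that $U_s\in B(p,R_s)$ implies $\ell_s=1$. If this holds for $s\le t$, then $S_t(x)$ is at least the sum in (6). So $S_t>0$ on $B(p,R_{t+1})$. At such points, by (2), both modules have data in the window and $m_{1,t}>m_{2,t}$. Lemma 2 gives the claim for $t+1$. Centres in $\Gamma_-$ are treated symmetrically.

This proves (i) on neighbourhoods of $\Gamma_\pm$. For large $t$, each prediction on $\Gamma_\pm$ is then the kernel average of the data of one source, and Lemma 1(a) gives (ii).

*Step 2: reaching the barrier.* We rearrange finitely many terms of a typical data sequence so that the supposition of Step 1 holds. Cover $O_+$ by finitely many *cells*, each the intersection of $O_+$ with an open ball of radius $\delta/4$. Order them so that each cell after the first meets an earlier one. Do the same for $O_-$. Present the data in the following order.

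1. A datum of source 1 and then one of source 2 from the first cell of $O_+$. Next, one of source 2 and then one of source 1 from the first cell of $O_-$.
2. Data from $O_0$, until $2\sqrt{h_t}\le\delta$.
3. One datum of each source from every further cell, in order.
4. Enlarge $T$ beyond all the indices used so far. Present the remaining data of index at most $T$, taking those in $O_+\cup O_-$ first.

The data in stage 1 have the required labels. Consider a later datum at $x\in O_+$. By induction, both modules have data within $\delta$ of $x$, and all data within $\delta$ of $x$ have label 1. So each $m_j(x)$ is within $a+\eta$ of $F_j(x)$. Since $\Delta>4a+2\eta$, the new label is 1. The same argument applies in $O_-$.

From time $T$ on, the rearranged run has seen the same set of data as the original run. So Step 1 applies to it, with the data keeping their original indices in (6). Almost every sequence is therefore carried into the event of the theorem by some finite permutation. There are countably many such permutations, and each preserves the law of the data. Hence the event has positive probability. ∎

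**Fronts.** From now on B3 and B4 are also assumed. Slow variation gives
$$h_t=t^{-o(1)},\qquad h_{\lfloor t/2\rfloor}/h_t\to1,\qquad\sum_{i\le t}h_i^2\sim th_t^2 .$$
Define
$$V_t(x)=\sum_{s\le t}P_{t,x}(\sigma_s),\qquad Q_t(x)=\sum_{s\le t}\min\{P_{t,x}(A_s),\,1-P_{t,x}(A_s)\},$$
where $P(\sigma)=\int\sigma\,dP$. We call $x$ a *front point* at time $t$ if $|V_t(x)|\le t^{3/4}$.

**Lemma 3** *Put $e_t=S_t/H_t-V_t$. For large $t$,*
$$|e_t|+|\nabla e_t|\le t^{2/3},\qquad|D_t|\le t^{2/3}.$$
*A run which does not specialize has a front point at every large time.*

*Proof.* Write $S_t=J_t-\bar m_tD_t$, where $J_t(x)=\sum\omega_sK_t(x-U_s)Y_s$. By Lemma 2, $\omega_s=\sigma_s(U_s)\zeta_s$ with finitely many exceptions. After this substitution, the conditional means of the terms of $J_t$ sum to $H_tV_t$, by (3), and those of $D_t$ vanish.

Apply Lemma 1(a) with the kernels $K_t$ and $h_t\nabla K_t$. It bounds $J_t-H_tV_t$, $D_t$ and their gradients by $t^{1/2+o(1)}$. The functions $\bar m_t$, $\nabla\bar m_t$, $1/H_t$ and $\nabla H_t$ are bounded by $t^{o(1)}$. This proves the estimates.

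If there is no front point at a large time $t$, then by continuity we may assume $V_t>t^{3/4}$ on all of $\Omega$. Then $S_t>0$, so $\sigma_{t+1}\equiv1$. By (1) and B4,
$$V_{t+1}\ge V_t+1-o(1)>(t+1)^{3/4}.$$
By induction, the run specializes. ∎

Near a front point the two labels balance. The next lemma shows that this cannot be due to the whole neighbourhood changing label back and forth: both labels must often be present at once.

**Lemma 4** *There is a deterministic $c_1>0$ such that, for large $t$, every front point satisfies $Q_t(x)\ge c_1t$.*

*Proof.* Put $I_s(y)=\sigma_s(U_s)\zeta_sK_s(y-U_s)(Y_s-\bar m_{s-1}(y))$. For large $s$, at any point $y$,
$$S_s-S_{s-1}=I_s-(\bar m_s-\bar m_{s-1})D_s+\sum_{i<s}\omega_i\,(K_s-K_{s-1})(y-U_i)\,(Y_i-\bar m_{s-1}).$$
Apply Lemma 1(a) to $h|\partial_hk_h|$, with $h\in[h_s,h_{s-1}]$ as an extra parameter. With B4, it gives
$$\sum_{i<s}|K_s-K_{s-1}|(y-U_i)\le C(h_{s-1}-h_s)\,s\,h_s^{d-1}=o(h_s^d).$$
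It follows also that $|\bar m_s-\bar m_{s-1}|\le C/n_s$. By Lemma 3, then, $S_s-S_{s-1}=I_s+o(h_s^d)$. Since $\sigma_sS_{s-1}=|S_{s-1}|$ by (2), we obtain
$$|S_s(y)|-|S_{s-1}(y)|\ge\sigma_s(y)I_s(y)-o(h_s^d). \tag{7}$$

By (3), the conditional mean of $\sigma_s(y)I_s(y)$ is $H_s(y)\sigma_s(y)P_{s,y}(\sigma_s)$. The centred sums $M_t(y)$ are martingales with bounded increments, so $E\int_\Omega M_t^8\,dy\le Ct^4$. By Borel–Cantelli, $\int_\Omega|M_t|\,dy\le t^{2/3}$ for large $t$.

Fix $x$, and put $h=h_t$ and $B=\Omega\cap B(x,h)$. Let $E_s$ be whichever of $A_s$ and $\Omega\setminus A_s$ has the smaller $P_{t,x}$-mass, and call this mass $q_s$. The fraction of the volume of $B$ covered by $E_s$ is at most $Cq_s$. For each $\varepsilon>0$ and large $t$ we also have
$$P_{h',y}(E_s)\le\varepsilon+C_\varepsilon q_s\qquad(y\in B,\ h\le h'\le2h). \tag{8}$$
Indeed, for a suitable $L=L(\varepsilon)$, the measure $P_{h',y}$ has mass at most $\varepsilon$ outside $B(x,Lh)$. Inside that ball it has bounded density relative to $P_{t,x}$.

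Now $\sigma_s(y)P_{s,y}(\sigma_s)\ge1-2P_{s,y}(E_s)-2\cdot1_{E_s}(y)$. Sum (7) over $t/2<s\le t$ and average over $B$, whose volume is at least $ch^d$. This gives
$$\frac1{|B|}\int_B|S_t|\,dy\ge h^d\big(ct-C\varepsilon t-C_\varepsilon Q_t(x)-o(t)\big).$$
On the other hand, Lemma 3 and (8) give, for $y\in B$,
$$|S_t(y)|\le Ch^d\big(|V_t(x)|+2\varepsilon t+C_\varepsilon Q_t(x)+t^{2/3}\big).$$
At a front point $|V_t(x)|=o(t)$. Choosing $\varepsilon$ small proves the lemma. ∎

The last lemma is the only place where B3 is used. A density is called $\alpha$-log-concave if it equals $e^{-\alpha|y|^2/2}$ times a log-concave function, which may vanish outside a convex set. Let $E^r$ be the set of points of $\Omega$ within distance $r$ of some point of $E$. We use two known facts about an $\alpha$-log-concave probability measure $\pi$ on $\Omega$.

- *Transport* [13, Corollary 2.4]. If $\log(d\pi'/d\pi)$ is $L$-Lipschitz, then $\pi$ and $\pi'$ have a coupling whose two points are almost surely within distance $L/\alpha$.
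- *Isoperimetry* [14, 15]. We have $\pi(E^u)\ge\Phi(\Phi^{-1}(\pi(E))+u\sqrt\alpha)$, where $\Phi$ is the standard normal distribution function.

**Lemma 5** *Let $h$ be small, $0\le r'\le r\le\operatorname{diam}\Omega$ and $|x-x'|\le r$. Let $E\subset\Omega$ be closed (or merely Borel, if $r'=0$), and put $q=\min\{P_{h,x}(E),1-P_{h,x}(E)\}$. Then*
$$P_{h,x'}(E^{r'})-P_{h,x}(E)\ge c\,hrq-C(r-r')/h-h^2r .$$

*Proof.* The measure $P_{h,x}$ is $h^{-2}$-log-concave. Isoperimetry and the bound $\Phi'\ge c\min(\Phi,1-\Phi)$ give
$$P_{h,x}(E^u)\ge P_{h,x}(E)+cuq/h\qquad(0\le u\le h). \tag{9}$$

Let $\pi_x$ be defined like $P_{h,x}$, but without the cutoff $\chi$. It is $(\kappa+h^{-2})$-log-concave, and $\log(d\pi_{x'}/d\pi_x)$ is affine with slope $|x-x'|/h^2$. So there is a coupling $(y,y')$ of $\pi_x$ and $\pi_{x'}$ with
$$|y-y'|\le\lambda|x-x'|,\qquad\lambda=(1+\kappa h^2)^{-1}.$$

Suppose first that $|x-x'|\le h$. The factors $\chi(|y-x|^2/h)$ and $\chi(|y'-x'|^2/h)$ differ by at most $C|x-x'|/\sqrt h$. Both equal 1 unless $|y-x|\ge\sqrt h/2$, which has probability at most $e^{-c/h}$. Reweighting by these factors gives
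$$P_{h,x'}(E^{\lambda|x-x'|})\ge P_{h,x}(E)-h^2|x-x'|. \tag{10}$$
By subdividing the segment from $x$ to $x'$, (10) extends to all $x,x'\in\Omega$.

For small $h$ we have $\kappa h^2r/2\le(1-\lambda)r\le h$. If $r'\ge\lambda r$, apply (9) with $u=r'-\lambda r=(1-\lambda)r-(r-r')$, and then apply (10) to $E^u$.

If $r'<\lambda r$, then $hrq\le C(r-r')/h$, so the first term can be absorbed in the second. Use (10) to move a distance $\min(r',|x-x'|)$ from $x$ towards $x'$. Use (1) for the remaining distance, which is at most $r-r'$. ∎

**Proof of Theorem 2.** Suppose that specialization fails with positive probability.

*Step 1: a second run.* Fix $T\ge4$. We construct a second run, marked by primes, with the same $Z_t$ and $\xi_t$. Its input is $U'_t=U_t$, with the following exception. At each time $t>T$, with probability $\varepsilon_t=t^{-2/3}$, draw an independent input $\tilde U_t$ with density $\rho$. If $U_t\notin A'_t$ and $\tilde U_t\in A'_t$, set $U'_t=\tilde U_t$ and call $t$ a *replacement*.

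Given the past, $U'_t$ has density
$$\rho(u)\Big[1+\frac{\varepsilon_t}2\Big(\sigma'_t(u)-\int\sigma'_t\rho\Big)\Big].$$
The likelihood ratio of the new data law to the original one is therefore a martingale with second moment at most $\prod_{t>T}(1+\varepsilon_t^2)$. So the new law is absolutely continuous, and Lemmas 2–4 hold for the second run. Moreover, the total variation distance between the two laws tends to 0 as $T\to\infty$.

The runs agree up to time $T$, and the failure event can be approximated in probability by events determined by the first $T$ data. Hence the probability that *both* runs fail tends to the probability that the first fails. We can therefore fix $T$ so that, with positive probability, both runs fail and both satisfy the following for all $t\ge T$: (4) holds, the modules split everywhere, and $|D_t|\le n_t/2$.

We work on this event. By (2), on it $A_{t+1}=\{S_t\ge0\}$ and $A'_{t+1}=\{S'_t\ge0\}$ for $t\ge T$.

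*Step 2: the runs are ordered.* We claim that $A'_s\supseteq A_s$ for all $s$. The two sets are equal for $s\le T+1$. Assume the claim for $s\le t$. Write $g_s=g_{t,s}(x)$ and
$$g'_s=K_t(x-U'_s)\,\zeta_s\,(Y'_s-\bar m_t(x))\ge c_0K_t(x-U'_s),$$
using the pooled predictor of the *first* run. Since $\sum\zeta_sg_s=0$, we have $n'_t(\bar m'_t-\bar m_t)=\sum\zeta_s(g'_s-g_s)$. Therefore
$$S'_t-S_t=\sum_{s\le t}(\ell'_sg'_s-\ell_sg_s)-\frac{D'_t}{n'_t}\sum_{s\le t}\zeta_s(g'_s-g_s).$$
At a replacement, $\ell'_s=1$ and $\ell_s=-1$. At every other time, $g'_s=g_s$. Hence
$$S'_t-S_t\ge2\sum_{s\le t}1\{U_s\in A'_s\setminus A_s\}\,g_s+\frac12\sum_{\text{replacements }s\le t}(g_s+g'_s)\ge0. \tag{11}$$
This proves the claim. In particular, $V'_t\ge V_t$.

*Step 3: the order is strict.* We bound both sums in (11) by Lemma 1(b). For the first, use the functions
$$1\{U_s\in A'_s\setminus A_s\}\,K_t(x-U_s)\,[\zeta_s(Y_s-\mu)]_+$$
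with parameter $(x,\mu)$. By (3), their conditional means sum to at least $H_t(V'_t-V_t)/2$.

For the second, use $K_t(x-U_s)+K_t(x-U'_s)$ times the indicator of a replacement. For $T<s\le t$, its conditional mean is at least
$$c\,t^{-2/3}h_t^d\min\{\rho(A'_s),\,1-\rho(A'_s)\}.$$
The second run has a front point at every large time, and $P_{t,y}\le Ch_t^{-d}\rho$ for every $y$. By Lemma 4, the minima above sum to at least $cth_t^d$. So the second sum in (11) is at least $t^{1/3-o(1)}$, which exceeds the error terms in Lemma 1(b). Thus there is $T_1\ge T$ such that
$$S'_t-S_t\ge(1-t^{-1/4})H_t\,(V'_t-V_t)+1\qquad\text{on }\Omega,\text{ for }t\ge T_1. \tag{12}$$

*Step 4: the fronts repel.* Let $\tau>0$ be a small constant and let $T_2>T_1$ be large. By (12) and compactness, there is $r_*\in(0,\operatorname{diam}\Omega]$ with $A'_s\supseteq(A_s)^{r_*}$ for $T_1<s\le T_2$. Put $r_s=0$ for $s\le T_1$, put $r_s=r_*$ for $T_1<s\le T_2$, and let
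$$r_{t+1}=\min\{\operatorname{diam}\Omega,\ r_t(1+\tau h_t^2/t)\}\qquad(t\ge T_2).$$
We prove by induction that $A'_s\supseteq(A_s)^{r_s}$ for all $s$. All the estimates below are linear in $r$, so the required size of $T_2$ does not depend on $r_*$.

Assume the inclusion for $s\le t$, where $t\ge T_2$, and write $r=r_{t+1}$ and $h=h_t$. For $s>T_1$ we have $r-r_s\le r\tau\sum_{i=s}^th_i^2/i$. Hence
$$\sum_{s\le t}(r-r_s)\le rT_1+r\tau\sum_{i\le t}h_i^2\le3\tau rth^2 .$$
Let $x$ be a front point of the first run, and let $|x'-x|\le r$. Sum Lemma 5 over $s\le t$, with $E=A_s$ and $r'=r_s$, and use Lemma 4. If $\tau$ is small enough, then for a constant $c_2>0$,
$$V'_t(x')-V_t(x)\ge2rht\,(cc_1-3C\tau-h)\ge c_2\,rht. \tag{13}$$

Now take $x'\in(A_{t+1})^r$. If $x'\in A_{t+1}$, then $x'\in A'_{t+1}$ by Step 2. Otherwise, by convexity of $\Omega$ and continuity, there is $x\in\Omega$ with $S_t(x)=0$ and $|x-x'|\le r$. By Lemma 3, $x$ is a front point, and
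$$S_t(x')/H_t(x')\ge V_t(x')-V_t(x)-rt^{2/3}.$$
Combining this with (12), (13) and (1), we get
$$\begin{aligned}\frac{S'_t(x')}{H_t(x')}&\ge(1-t^{-1/4})\big(V'_t(x')-V_t(x)\big)+t^{-1/4}\big(V_t(x')-V_t(x)\big)-rt^{2/3}\\&\ge r\big(c_2ht/2-Ct^{3/4}/h-t^{2/3}\big)>0 .\end{aligned}$$
So $x'\in A'_{t+1}$, and the induction is complete.

*Step 5: conclusion.* Since $\sum h_t^2/t=\infty$, eventually $r_t=\operatorname{diam}\Omega$. The first run has a front point at every large time. So (13) gives, for *every* $x'\in\Omega$,
$$V'_t(x')\ge c_2\,th_t\operatorname{diam}\Omega-t^{3/4}>t^{3/4}.$$
Thus the second run has no front point, although it fails to specialize. This contradicts Lemma 3.

Hence specialization has probability one. Each module then holds the data of one source, with finitely many exceptions, and uniform convergence follows from Lemma 1(a). ∎

## 4 Examples

**Example A.** Take the logistic and tent maps used in [1], now driven by independent uniform inputs on $\Omega=[0.05,0.45]$. There $F_1(x)=4x(1-x)$ and $F_2(x)=2x$. The ranges overlap, so no fixed threshold on the output separates the sources. The gap $\Delta(x)=2x(1-2x)$ is strongly log-concave and at least $0.09$. So B1 and B3 hold when $a<0.015$.

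Table 1 lists what the theorems give. Its first row is the classical bandwidth rate for kernel regression with labelled data.

Table 1: Outcome of data allocation in Example A

| Bandwidth $h_t$ for large $t$ | $\sum h_t^2/t$ | Outcome |
|---|---|---|
| $t^{-1/5}$ | finite | patchwork with positive probability |
| $(\log t)^{-\beta}$, $\beta>1/2$ | finite | patchwork with positive probability |
| $(\log t)^{-1/2}(\log\log t)^{-1}$ | finite | patchwork with positive probability |
| $(\log t\,\log\log t)^{-1/2}$ | infinite | specialization with probability one |
| $(\log t)^{-\beta}$, $0<\beta\le1/2$ | infinite | specialization with probability one |

**Example B.** Condition B3 cannot simply be dropped from Theorem 2. Let $d=1$, assume B1, B2 and B4, and let $w$ be a $C^2$ function with two humps. Precisely, suppose that there are disjoint closed intervals $\Gamma_\pm$ in the interior of $\Omega$, with $w'>0$ at their left ends and $w'<0$ at their right ends.

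Then $P_{h,x}(\Gamma_\pm)\ge\frac12+ch$ for $x\in\Gamma_\pm$ and small $h$. If $x$ is at distance at least $Mh^2$ from both ends, with $M$ a large constant, this follows from the Gaussian approximation used for (5). Otherwise the interval contains the half of the window on which $w$ is larger, and Taylor's formula gives the bound.

By B4, the error in Lemma 1(a) is $o(th_t^{d+1})$. So (6) holds with the fixed intervals in place of the shrinking balls, and the rest of the proof of Theorem 1(i) is unchanged. A patchwork has positive probability however slowly the bandwidth decreases.

## 5 Conclusion

We have proved two theorems on parallel data allocation between kernel predictors. Under B1–B4, specialization is certain exactly when $\sum h_t^2/t$ diverges, and then only finitely many data are misallocated. Competition can therefore separate two nonparametric sources and learn both, but it guarantees this only if the bandwidth shrinks far more slowly than supervised estimation would suggest.

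The proofs use independent exogenous inputs and two equiprobable sources which do not cross. Autoregressive inputs, unequal source probabilities and more than two sources are not covered, and we give no bound on the time of the last misallocation.
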